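# Look-Ahead Bias in Spectral Deconfounding of High-Dimensional Point Process Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trim transformation has been proposed for removing hidden confounding from Hawkes networks, particularly when the number $p$ of recorded nodes exceeds the recording time $T$. The transformation is computed from the whole recording, so it depends on the future of the noise that it multiplies. We ask what this costs. We show that it produces an error of order at least $\min(1,p/T)$ for every value of the penalty, even when no node is hidden. The trimmed lasso is therefore inconsistent in its intended regime. We also compute the leading term of the bias, and show that it creates false edges between the children of an observed parent. We then propose a sequential trim, which uses only the past. For excitatory networks under dense confounding, it attains the rate $\sqrt{s/T}$ up to logarithmic factors, where $s$ is the observed in-degree. It allows any number of hidden nodes, including hubs, and needs no eigengap or restricted eigenvalue assumption.

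## 1 Introduction

A recording of neurons covers a small part of a network, and the unrecorded part confounds the connections among the recorded nodes. For independent data, Ćevid et al. (2020) showed that dense confounding can be removed by capping the singular values of the design matrix before running the lasso. This *trim transformation* is closely related to the Lava estimator (Chernozhukov et al., 2017), and it underlies the confidence intervals of Guo et al. (2022). Wang and Shojaie (2021) carried it over to Hawkes processes under the name *hp-trim*. They stated a $T^{-2/5}$ error bound and argued that their condition on the confounding is most plausible when $p\gg T$.

With independent data, one conditions on the design and treats the transformation as fixed. In a Hawkes process, the noise at one time enters the design at all later times. The transformed regressors are then not predictable, and the score need not be centered. This leads to our question: *what does hp-trim estimate, and can trimming be done without looking ahead?*

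Related effects are known for unpenalized regression. Least squares is biased in vector autoregressions (Nicholls and Pope, 1988), and transformations that mix time points can invalidate generalized least squares (Hansen and West, 2002). The closest result is that of Mikusheva and Sølvsten (2023). They show that least squares with many weakly exogenous regressors can be inconsistent, and they correct it when there are fewer regressors than observations and feedback lasts finitely many periods. The ordinary lasso avoids this bias, because its analysis needs only the untransformed score. We show that trimming brings the bias back, and that no choice of penalty removes it.

Other approaches to hidden components include factor adjustment for vector autoregressions (Barigozzi et al., 2024) and rank constraints for Hawkes processes (Jin and Huang, 2026). Mossel and Sridhar (2026) detect excitation from local counts of pairs and triples of events. We know of no valid guarantee for spectral deconfounding of point processes with $p\gg T$.

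In this paper, we prove that hp-trim is inconsistent when $p\gtrsim T$ (Theorem 1), and we find its leading bias when $p$ is somewhat smaller (Theorem 2). We then give an estimator that, up to logarithms, has the guarantee known for independent data (Theorem 3). Its building block is the least-mean-squares recursion. Deshpande et al. (2018) used a recursion of this type to debias low-dimensional least squares with adaptively collected data. Here it serves to cap the spectrum of a high-dimensional design.

## 2 Hawkes Networks with Hidden Nodes

### 2.1 The model

Let $N_1,\dots,N_{p+q}$ be a stationary linear Hawkes process, of which the first $p\ge2$ components are observed on $[0,T]$, $T\ge 2$. The intensities and integrated processes are
$$
\lambda_i(t)=\mu_i+\sum_{j=1}^{p+q}\beta_{ij}x_j(t),\qquad x_j(t)=\int_{-\infty}^{t-}\kappa_j(t-s)\,dN_j(s).
$$
Write $\bar\lambda_i=\mathbb E\lambda_i(t)$ and $dM_i=dN_i-\lambda_i\,dt$, with $M_i(0)=0$. Let $x=(x_1,\dots,x_p)^\top$ and $z=(x_{p+1},\dots,x_{p+q})^\top$. For an observed node,
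$$
\lambda_i(t)=\mu_i+x(t)^\top\beta_i+z(t)^\top\delta_i .
$$
The target is the $p\times p$ matrix $\Theta$ with rows $\beta_i^\top$. Put $s^*=\max(1,\max_{i\le p}\|\beta_i\|_0)$.

### 2.2 Dense confounding

Let $\Sigma=\operatorname{Cov}(x(t))$. Regressing $dN_i$ on $x$ estimates $\beta_i+b_i$, where
$$
b_i=\Sigma^{-1}\operatorname{Cov}\big(x(t),z(t)^\top\delta_i\big).
$$
As in Wang and Shojaie (2021), the confounding is called dense when $\|b_i\|_1=O(1)$ and $\|b_i\|_2^2=O(1/p)$.

## 3 Trimming With and Without the Future

### 3.1 The hp-trim estimator

We handle the intercept by centering the design, which matches the mean-zero design of Ćevid et al. (2020). We use time integrals, as in the proofs of Wang and Shojaie (2021). With $y(t)=x(t)-T^{-1}\int_0^Tx$, define
$$
\widehat\Sigma=\frac1T\int_0^Tyy^\top dt,\qquad \widehat m_i=\frac1T\int_0^Ty\,dN_i,\qquad W_i=\frac1T\int_0^Ty\,dM_i,
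$$
and let $W$ have columns $W_1,\dots,W_p$. Let $\widehat\tau$ be a median of the eigenvalues of $\widehat\Sigma$. Set
$$
g(u)=\min(1,\widehat\tau/u),\quad g(0)=1,\qquad G=g(\widehat\Sigma).
$$
The trim transformation $F$ of a centered design $X$ satisfies $X^\top F^2=GX^\top$. The lasso on the transformed data is therefore
$$
\widehat\beta_i\in\arg\min_\beta\ \beta^\top G\widehat\Sigma\beta-2\beta^\top G\widehat m_i+\lambda\|\beta\|_1, \tag{1}
$$
with a common penalty $\lambda$ for all nodes. This is what we call hp-trim. The choice $g(u)=\widehat\tau/(\widehat\tau+u)$ gives Lava, and $g\equiv1$ gives the naïve lasso.

The noise enters (1) through $GW_i$. Apart from the centering, $W_i$ is a martingale integral. The matrix $G$, however, depends on the same martingale.

### 3.2 A sequential alternative

Let $\ell=\log(pT)$. For constants $A_1,A_2,A_3$, set
$$
L=A_1\ell,\quad n=\Big\lfloor \frac T{6L}\Big\rfloor,\quad \tau=1+A_2\frac{p\ell^2}{T},\quad \eta=\frac1{\tau nL},\quad \lambda_0=A_3\frac{\ell^{5/2}}{\sqrt T}.
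$$
Let $x_j^L(t)=\int_{[t-L,t)}\kappa_j(t-s)\,dN_j(s)$. Cut the recording into $2n$ segments of length $3L$, and take the last third of each as a *window*. We remove the intercept by subtracting windows in pairs. For $k\le n$, with $t_k=(6k-4)L$ and $0<t\le L$, put
$$
u_k(t)=x^L(t_k+t)-x^L(t_k+3L+t),
$$
$$
S_k=\int_0^Lu_ku_k^\top dt,\qquad m_{ik}=\int_0^Lu_k(t)\,\{dN_i(t_k+t)-dN_i(t_k+3L+t)\}.
$$

In the first step, each pair is transformed by a matrix computed from earlier pairs only:
$$
G_0=I,\qquad G_k=(I-\eta S_k)G_{k-1},
$$
$$
\widetilde\Sigma=\frac1{nL}\sum_{k=1}^nG_{k-1}^\top S_k,\qquad \widetilde m_i=\frac1{nL}\sum_{k=1}^nG_{k-1}^\top m_{ik}.
$$
The first sum telescopes to
$$
\widetilde\Sigma=\tau(I-G_n^\top). \tag{2}
$$
If all $S_k/L$ were equal, an eigenvalue $u$ would be mapped to about $\tau(1-e^{-u/\tau})$. This is a smooth version of the trim map $\min(u,\tau)$.

The second step is a convex program, which combines the Lava penalty with the constraint of the Dantzig selector (Candès and Tao, 2007):
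$$
(\widetilde\beta_i,\widetilde b_i)\in\arg\min_{\beta,b}\Big\{\lambda_0\|\beta\|_1+\tau\|b\|_2^2:\ \|\widetilde m_i-\widetilde\Sigma(\beta+b)\|_\infty\le\lambda_0\Big\}. \tag{3}
$$
We call $\widetilde\beta_i$ the *sequential trim* estimator. It does not use $q$ or the hidden kernels.

## 4 Theoretical Properties

Proofs are in the Appendix. Fix $\rho\in(0,1)$ and $K\ge1$. Constants $c,C>0$ may change from line to line and never depend on $p$, $q$ or $T$.

**Assumption 1.** For all $i,j\le p+q$, we have $\beta_{ij}\ge0$, $\sum_k\beta_{ik}\le\rho$ and $0\le\mu_i\le K$.

**Assumption 2.** For all $j$, we have $0\le\kappa_j(t)\le Ke^{-t/K}$ and $\int_0^\infty\kappa_j=1$.

These assumptions give a stationary process with short memory. Unlike Wang and Shojaie (2021), we require nonnegative weights and exponential tails. We do not require bounded intensities or a bound on the operator norm of the connectivity matrix.

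**Assumption 3.** For each observed node $j\le p$, we have $\mu_j\ge1/K$ and $\sum_{i\le p+q}\beta_{ij}\le K$.

The out-flow of hidden nodes is unrestricted. One hidden hub may drive every recorded node with a weight of order one, so $\Sigma$ may have eigenvalues of order $p$. Observed nodes may also feed back into hidden ones.

Our first result concerns networks with no confounding at all.

**Theorem 1.** *Let $q=0$, $\kappa_j(t)=e^{-t}$ and $\Theta=\theta I$ for a fixed $\theta\in[0,\rho]$. Suppose that all $\mu_j\in[1/K,K]$, and that at least $p/K$ of them are at least three times their average. Let $T\to\infty$ with $p/\sqrt T\to\infty$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $T$, the following hold with probability at least $1-\varepsilon$.*

*(a) The transformed score satisfies $p^{-1}\operatorname{tr}(GW)\le-c_\varepsilon\min(1,p/T)$.*

*(b) If $\theta>0$, then for all $\lambda\ge0$ and all solutions of (1),*
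$$
\frac1p\sum_{i=1}^p\|\widehat\beta_i-\beta_i\|_2\ge c_\varepsilon\min(1,p/T).
$$

*(c) If $\theta=0$, the same bound holds for all $\lambda\le c_\varepsilon\min(1,p/T)$.*

*All three statements also hold for Lava.*

Part (b) holds simultaneously in $\lambda$, so it covers cross-validation and oracle tuning.

Theorem 1 also shows that the bound of Wang and Shojaie (2021, Theorem 1) fails for the estimator (1). Independent Poisson processes satisfy their Assumptions 1–4. These processes have no edges and $b_i=0$, so their bound at $\lambda=O(T^{-2/5})$ is zero. Part (c) contradicts this when $p\gg T^{3/5}$ is polynomial in $T$. Part (a) locates the gap in their Condition 2, where a martingale inequality is applied to an integrand that is not predictable.

The next result shows that the bias also affects edges between distinct nodes. Write $\operatorname{soft}(v,t)=\operatorname{sign}(v)(|v|-t)_+$.

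**Theorem 2.** *Let $q=0$ and $\kappa_j(t)=e^{-t}$, and let Assumption 1 hold. Suppose that all edges lie within a set $B$ of fixed size, and that the other nodes are Poisson processes of a fixed rate $\mu_0>0$. The parameters on $B$ may vary with $T$. Suppose that $\Sigma_{BB}\succeq(\mu_0/2+1/K)I$. Let $p/\sqrt T\to\infty$ with $p\le T^{1-\alpha}$ for some $\alpha>0$. Then, for $i,j\in B$, hp-trim satisfies*
$$
\widehat\beta_{ij}=\operatorname{soft}\Big(\beta_{ij}+\frac pT\gamma_{ij}+\epsilon_{ij}(\lambda),\ \frac\lambda{\mu_0}\Big),\qquad
\gamma_{ij}=-\bar\lambda_i\big[\Sigma_{BB}^{-1}(2I-\Theta_{BB})^{-1}\big]_{ji},
$$
*where $\sup_{\lambda\ge0}|\epsilon_{ij}(\lambda)|/(p/T+\lambda)\to0$ in probability.*

The factor $p$ counts nodes that are independent of $B$. Thus recording more unrelated neurons increases the bias within $B$. The proof shows that hp-trim acts on $B$ as soft-thresholded least squares. That identity is exact for the Puffer transformation of Jia and Rohe (2015) when the design has full column rank.

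We now turn to the sequential trim.

**Assumption 4.** For all $i\le p$, we have $\|b_i\|_1\le K$.

**Theorem 3.** *Let Assumptions 1–4 hold. There are $A_1,A_2,A_3,c,C$, depending only on $\rho$ and $K$, with the following property. If $s^*\ell^5\le cT$ and $\max_i\tau\|b_i\|_2^2\le1$, then with probability at least $1-C/(pT)$, for all $i\le p$,*
$$
\|\widetilde\beta_i-\beta_i\|_2^2\le C\big(s^*\lambda_0^2+\tau\|b_i\|_2^2\big),\qquad
\|\widetilde\beta_i-\beta_i\|_1\le C\Big(s^*\lambda_0+\frac{\tau\|b_i\|_2^2}{\lambda_0}\Big).
$$

Up to logarithms, these are the two terms that Ćevid et al. (2020) obtain for independent data. Neither $q$ nor the largest eigenvalue of $\Sigma$ appears. The restricted eigenvalue property of the transformed design is proved from the model.

**Corollary 1.** *Let Assumptions 1–3 hold, with $s^*\ell^5\le cT$ and $\|b_i\|_2^2\le K^2/\max(p,T)$ for all $i$. With probability at least $1-C/(pT)$,*
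$$
\max_i\|\widetilde\beta_i-\beta_i\|_2\le t_*:=C\ell^{5/2}\sqrt{s^*/T},\qquad \max_i\|\widetilde\beta_i-\beta_i\|_1\le\sqrt{s^*}\,t_* .
$$
*If every nonzero entry of $\Theta$ exceeds $2t_*$, then on the same event thresholding at $t_*$ recovers the edge set exactly.*

Apart from the logarithms, this is the parametric rate for $s^*$ coefficients.

## 5 Two Examples

Both examples use the kernel $e^{-t}$.

**An observed common parent.** In Theorem 2, take $B=\{1,2,3,4\}$ and
$$
\beta_{21}=\beta_{31}=\tfrac12,\quad \beta_{24}=\omega,\qquad \mu_1=\mu_4=1,\quad \mu_2=\mu_3=\tfrac12,\quad \mu_0=\tfrac14,
$$
with no other edges and $0<\omega=o(p/T)$.

**Corollary 2.** *In this network, with probability tending to one, every $\lambda\ge0$ gives either $\widehat\beta_{24}=0$ or $\widehat\beta_{23}>|\widehat\beta_{24}|$.*

Hence every penalty and threshold that retain the true edge $4\to2$ also retain the false edge $3\to2$. For instance, let $p\asymp T^{0.9}$ and $\omega=T^{-0.2}$. No tuning of hp-trim then recovers the graph, even if self-loops are ignored. The sequential trim recovers it by Corollary 1.

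**A hidden hub.** Let $\Theta=I/2$ and $\mu_j=1$. Add one hidden Poisson process of rate one, which drives node $j$ with weight $\delta_j\in\{1/8,1/4\}$. Suppose that both values occur.

**Proposition 1.** *This network satisfies Assumptions 1–3 and $\|b_i\|_2^2\le C/p$. If $T\le p\le T^C$ and $\delta_i=1/8$, then with probability tending to one the naïve lasso for node $i$ has $\ell_1$ error at least $c$ for every $\lambda\ge0$.*

So omitting the transformation is not a general remedy. Here the sequential trim has $\ell_1$ error $O_P(\ell^{5/2}/\sqrt T)$.

## 6 Discussion

Trimming a Hawkes design removes one bias and introduces another, which grows with $p/T$. Computing the transformation in time order avoids the second bias and retains the protection against the first. Our results do not conflict with good performance of hp-trim when $p/T$ is small, as it is in the simulations of Wang and Shojaie (2021).

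The negative results are proved for the exponential kernel and the centered continuous-time criterion. The positive result excludes inhibition, and it takes dense confounding as a hypothesis. Its tuning constants depend on $\rho$ and $K$, and we have not optimized its logarithmic factors or studied it numerically. An extension to nonlinear Hawkes processes would need a substitute for the cluster representation used below.

## Appendix A. Preliminary Lemmas

For matrices and operators, $\|\cdot\|$ is the operator norm. We use four known results.

- *Cluster representation* (Hawkes and Oakes, 1974). Immigrants of type $j$ arrive as a Poisson process of rate $\mu_j$. Each type-$j$ event at time $s$ independently has type-$i$ children at rate $\beta_{ij}\kappa_j(t-s)$.
- *Kunita's inequality.* For predictable $H$ and $k\ge2$,
$$\mathbb E\Big|\int H\,dM_i\Big|^k\le C_k\,\mathbb E\Big\{\Big(\int H^2\lambda_i\,dt\Big)^{k/2}+\int|H|^k\lambda_i\,dt\Big\}.$$
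- *Tropp (2016).* For independent random vectors $v_k$ of dimension at most $p$,
$$\mathbb E\Big\|\sum v_kv_k^\top\Big\|\le2\Big\|\sum\mathbb Ev_kv_k^\top\Big\|+C\log p\;\mathbb E\max_k\|v_k\|_2^2.$$
- *Freedman (1975).* Suppose a martingale starts at zero and has increments bounded by $a$. The probability that its final absolute value exceeds $t$ while its predictable variation is at most $v$ is at most $2\exp\{-t^2/(2v+2at)\}$.

Put $\rho'=(1+\rho)/2$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For an interval $I$ and weights $a_k\ge0$ with $\sum a_k\le1$, let*
$$V=\sum_ka_k\int e^{-\operatorname{dist}(s,I)/K}\,dN_k(s).$$
*Then $\mathbb Ee^{cV}\le e^{C(1+|I|)}$. The same bound holds with $V$ replaced by $N_j(I)$, or by the supremum or integral over $I$ of $x_j$ or $\lambda_j$.*

*Proof.* Choose $\epsilon>0$ such that $\rho(e^u-1)\le\rho'u$ on $[0,\epsilon]$. Let $c=(1-\rho')\epsilon$ and $f_k=ca_ke^{-\operatorname{dist}(\cdot,I)/K}$. Let $U_k(t)$ be the logarithm of the exponential moment of the sum of $f$ over a cluster started by a type-$k$ event at $t$. Then $U$ is the increasing limit, starting from zero, of the iteration
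$$
U_k\mapsto f_k+\sum_l\beta_{lk}\int_0^\infty\kappa_k(s)\big(e^{U_l(\cdot+s)}-1\big)ds .
$$
Since $\sum_k\beta_{lk}\le\rho$, the iteration preserves the bounds
$$\sum_k\|U_k\|_\infty\le\epsilon,\qquad \sum_k\|U_k\|_{L^1}\le\frac{1}{1-\rho'}\sum_k\|f_k\|_{L^1}.$$
Hence $\log\mathbb Ee^{cV}=\sum_k\mu_k\int(e^{U_k}-1)\le C(1+|I|)$. Each of the other quantities is at most $C(1+|I|+V)$ for suitable weights. ∎

**Lemma 2.** *Let $q=0$ and $\kappa_j(t)=e^{-t}$, and let Assumption 1 hold. Put $D=\operatorname{diag}(\bar\lambda_j)$, $\widehat D=\operatorname{diag}(N_j[0,T]/T)$, $R=\widehat\Sigma-\Sigma$ and $E=\{y(T)y(T)^\top-y(0)y(0)^\top\}/T$. Then*
$$
2\Sigma-\Theta\Sigma-\Sigma\Theta^\top=D, \tag{4}
$$
$$
2R-\Theta R-R\Theta^\top=W+W^\top+\widehat D-D-E. \tag{5}
$$
*Let $\xi=x-\mathbb Ex$ and $\bar\xi=T^{-1}\int_0^T\xi$. For each fixed $k$, every entry of $W$, $R$, $\widehat D-D$, $E$, $M(T)/T$ and $\bar\xi$ has $L^k$ norm at most $C_k/\sqrt T$.*

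*Proof.* We have $dy=-x\,dt+dN=-(I-\Theta)\xi\,dt+dM$, and no two components jump together. Apply the product rule to $yy^\top$ and use $\int_0^Ty\,dt=0$. This gives
$$2\widehat\Sigma-\Theta\widehat\Sigma-\widehat\Sigma\Theta^\top=\widehat D+W+W^\top-E.$$
The same calculation for $\xi\xi^\top$, in expectation, gives (4). Subtracting gives (5).

By Lemma 1, $x_j(t)$ and $\lambda_j(t)$ have uniformly bounded moments of every order. This bounds $E$, and with Kunita's inequality it bounds $W$ and $M(T)/T$. Next,
$$(I-\Theta)\bar\xi=\{M(T)-x(T)+x(0)\}/T,\qquad \widehat D-D=\operatorname{diag}\{\Theta\bar\xi+M(T)/T\}.$$
The row sums of $\Theta$ are at most $\rho$, so both quantities obey the stated bound. Finally, let $r_k$ be the largest $L^k$ norm of an entry of $R$. Then (5) gives $2r_k\le2\rho r_k+C_k/\sqrt T$. ∎

The last lemma is deterministic. Part (ii) is a block form of the energy inequality for the least-mean-squares filter (Hassibi et al., 1996).

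**Lemma 3.** *Suppose $0\preceq\eta S_k\preceq I/2$ for all $k$. For $h\in\mathbb R^p$, put $w_k=G_kh$, $a_k=w_{k-1}^\top S_kw_{k-1}$ and $Q(h)=(nL)^{-1}\sum_{k\le n}a_k$. Then:*

*(i) $\eta a_k\le\|w_{k-1}\|_2^2-\|w_k\|_2^2\le2\eta a_k$;*

*(ii) $\eta^{-1}\|h-w_k\|_2^2+\frac12\sum_{l\le k}a_l\le\sum_{l\le k}h^\top S_lh$;*

*(iii) $Q(h)\le2h^\top\widetilde\Sigma(h+d)+\tau\|d\|_2^2$ for every $d\in\mathbb R^p$.*

*Proof.* We have $\eta\|S_kw_{k-1}\|_2^2\le a_k/2$, so expanding $\|w_k\|_2^2$ gives (i). With $v_k=h-w_k$,
$$
\|v_k\|_2^2-\|v_{k-1}\|_2^2\le\eta\big(2h^\top S_kw_{k-1}-\tfrac32a_k\big)\le\eta\big(h^\top S_kh-\tfrac12a_k\big).
$$
Summing gives (ii). By (i),
$$
Q(h)\le\tau\big(\|h\|_2^2-\|w_n\|_2^2\big)=\tau\big(2v_n^\top h-\|v_n\|_2^2\big)\le2\tau v_n^\top(h+d)+\tau\|d\|_2^2 .
$$
Since $\tau v_n^\top=h^\top\widetilde\Sigma$ by (2), this is (iii). ∎

## Appendix B. Proofs of the Main Results

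When $q=0$, we have $\widehat m_i=\widehat\Sigma\beta_i+W_i$. With $h_i=\widehat\beta_i-\beta_i$, the optimality condition for (1) is then
$$
G\widehat\Sigma h_i=GW_i-\tfrac\lambda2\phi_i,\qquad \phi_i\in\partial\|\widehat\beta_i\|_1. \tag{6}
$$

### Proof of Theorem 1

For both trim and Lava, $g$ is nonincreasing, $0\le g\le1$, $ug(u)\le\widehat\tau$, and $g\ge1/2$ on $[0,\widehat\tau]$.

Put $a=1-\theta$. The $x_j$ are independent, with autocovariances $\sigma_j^2e^{-a|t|}$, where $\sigma_j^2=\mu_j/(2a^2)$. Let $H$ be the set of nodes whose $\mu_j$ is at least three times the average. By Markov's inequality, $\widehat\tau\le2\operatorname{tr}\widehat\Sigma/p$. So Lemma 2 gives, with probability tending to one,
$$
\widehat\tau\le\tfrac34\min_{j\in H}\sigma_j^2. \tag{7}
$$

*Step 1: a trace identity.* Multiply (5) by $G$ and take traces. Since $\|G\|\le1$, the terms involving $\widehat D-D$ and $E$ contribute at most
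$$\sum_j|\widehat D_{jj}-D_{jj}|+\frac{\|y(T)\|_2^2+\|y(0)\|_2^2}{T}=O_P(p/\sqrt T).$$
Therefore
$$
\operatorname{tr}(GW)=a\operatorname{tr}(GR)+O_P(p/\sqrt T). \tag{8}
$$
Let $\nu_j$ be the spectral measure of $\widehat\Sigma$ at the coordinate vector $e_j$. Then $\int(u-\sigma_j^2)\,d\nu_j=R_{jj}$, and $\sum_j|R_{jj}|=O_P(p/\sqrt T)$. Hence
$$
-\operatorname{tr}(GR)=\sum_j\int\{g(\sigma_j^2)-g(u)\}(u-\sigma_j^2)\,d\nu_j(u)+O_P(p/\sqrt T).
$$
Every integrand is nonnegative. For $j\in H$, (7) implies that the integrand is at least
$$
\frac{\widehat\tau}{4\sigma_j^2}\cdot\frac{(u-\sigma_j^2)^2}{u+\sigma_j^2}.
$$
Indeed, for trim it equals $\widehat\tau(u-\sigma_j^2)^2/(u\sigma_j^2)$ when $u>\widehat\tau$, and it is at least $(\sigma_j^2-u)/4$ otherwise. For Lava it equals $\widehat\tau(u-\sigma_j^2)^2/\{(\widehat\tau+\sigma_j^2)(\widehat\tau+u)\}$. Thus
$$
-\operatorname{tr}(GR)\ge c\widehat\tau\,\Phi-O_P(p/\sqrt T),\qquad \Phi=\sum_{j\in H}e_j^\top R(\widehat\Sigma+\sigma_j^2I)^{-1}Re_j. \tag{9}
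$$

*Step 2: a lower bound on $\Phi$.* Let $v_j$ be $Re_j$ with its $j$th entry set to zero. By the Cauchy–Schwarz inequality, $\Phi\ge V_1^2/V_2$, where
$$
V_1=\sum_{j\in H}\sum_{k\ne j}\widehat\Sigma_{jk}^2,\qquad V_2=\sum_{j\in H}v_j^\top(\widehat\Sigma+\sigma_j^2I)v_j .
$$
Let $\mathcal C_j$ be the covariance operator of $y_j$ on $L^2[0,T]$. It is the integral operator with kernel $\sigma_j^2e^{-a|t-s|}$, compressed to a subspace of codimension one. So $\|\mathcal C_j\|\le C$, $\operatorname{tr}\mathcal C_j\le CT$, and $\operatorname{tr}(\mathcal C_j\mathcal C_k)\ge cT$ for large $T$.

For $j\ne k$, we have $\mathbb E\widehat\Sigma_{jk}^2=T^{-2}\operatorname{tr}(\mathcal C_j\mathcal C_k)$, so $\mathbb EV_1\ge cp^2/T$. Terms with disjoint index pairs are independent, so $\operatorname{Var}V_1\le Cp^3/T^2$ by Lemma 2. Hence $V_1\ge cp^2/T$ with probability tending to one.

For distinct $j,k,l$,
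$$
\mathbb E\,\widehat\Sigma_{jk}\widehat\Sigma_{kl}\widehat\Sigma_{lj}=T^{-3}\operatorname{tr}(\mathcal C_j\mathcal C_k\mathcal C_l)\le C/T^2 .
$$
The remaining $O(p^2)$ terms of $V_2$ have expectation at most $C/T$, by Lemma 2. So $\mathbb EV_2\le C(p^2/T)(1+p/T)$. Since $V_2\ge0$, Markov's inequality gives $\Phi\ge c\varepsilon p\min(1,p/T)$ with probability at least $1-\varepsilon/2$.

*Step 3: part (a).* Let $\sigma_*^2=\min_j\sigma_j^2$. If $\widehat\tau\ge\sigma_*^2/8$, use (9) and Step 2. Otherwise, since $\operatorname{tr}G\ge p/4$,
$$
\operatorname{tr}(GR)=\operatorname{tr}(G\widehat\Sigma)-\operatorname{tr}(G\Sigma)\le p\widehat\tau-p\sigma_*^2/4\le-p\sigma_*^2/8 .
$$
In both cases (8) gives (a), because $T^{-1/2}=o(\min(1,p/T))$.

*Step 4: parts (b) and (c).* Take coordinate $i$ in (6), use $\|G\widehat\Sigma\|\le\widehat\tau$, and sum over $i$:
$$
\widehat\tau\sum_i\|h_i\|_2\ge-\operatorname{tr}(GW)+\frac\lambda2\sum_i\phi_{ii}.
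$$
Since $\widehat\tau\le C$ and $\phi_{ii}\ge-1$, this proves (c) after decreasing $c_\varepsilon$.

Now let $\theta>0$. If at least half of the $\widehat\beta_{ii}$ are positive, then $\sum_i\phi_{ii}\ge0$, and the same display proves (b). Otherwise $\sum_i\|h_i\|_2\ge p\theta/2$, which also proves (b). ∎

### Proof of Theorem 2

Put $r=p/T$ and $\sigma^2=\mu_0/2$, so that $\Sigma=\Sigma_{BB}\oplus\sigma^2I$. Lemma 2 gives
$$
\|W_i\|_2+\|Re_j\|_2=O_P(\sqrt r)\quad(i,j\in B),\qquad \mathbb E\max_{k,l}R_{kl}^2\le CT^{-1+\alpha/2}. \tag{10}
$$
The second bound uses a sufficiently high moment and $p\le T$.

*Step 1: $\|R\|=o_P(1)$.* By (10), it suffices to treat the off-diagonal part $Z$ of $\widehat\Sigma_{B^cB^c}$. Let $(J,J')$ be a uniformly random partition of $B^c$. Then $Z$ is four times the average over partitions of $\widehat\Sigma_{JJ'}$, padded with zeros.

Fix the partition and condition on $y_J$. The columns $v_k=\widehat\Sigma_{Jk}$, $k\in J'$, are then independent. The covariance operator of $y_k$ has bounded norm, so $\mathbb E(v_kv_k^\top\mid y_J)\preceq C\widehat\Sigma_{JJ}/T$. Tropp's inequality and (10) give
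$$
(\mathbb E\|Z\|)^2\le16\max_J\mathbb E\|\widehat\Sigma_{JJ'}\|^2\le Cr(1+\mathbb E\|Z\|)+CT^{-\alpha/2}\log T .
$$
So $\mathbb E\|Z\|\to0$. In particular, both $\widehat\tau$ and the smallest eigenvalue of $\widehat\Sigma$ tend to $\sigma^2$ in probability.

*Step 2: the bias of least squares.* Let $d_i=\widehat\Sigma^{-1}W_i$. Use $\widehat\Sigma^{-1}=\Sigma^{-1}-\Sigma^{-1}R\widehat\Sigma^{-1}$, Step 1, (10) and $T^{-1/2}=o(r)$. This yields
$$
(d_i)_B=-\sigma^{-2}\Sigma_{BB}^{-1}\sum_{k\notin B}\widehat\Sigma_{Bk}W_{ki}+o_P(r).
$$
By Lemma 2, replacing $y$ by $\xi$ in this sum changes it by $O_P(pT^{-3/2})$. Given the processes in $B$, the terms are independent and identically distributed. Their unconditional second moments are $O(T^{-2})$. So the sum is within $O_P(\sqrt p/T)$ of its conditional mean,
$$
\frac{(p-|B|)\sigma^2}{T^2}\int_0^T\!\!\int_0^T\xi_B(t)\,e^{-|t-s|}\,dM_i(s)\,dt .
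$$
In this double integral, the region $t<s$ gives a martingale integral of size $O_P(\sqrt T)$. The region $s<t$ gives $\int_0^T\xi_B\zeta\,dt$, where $\zeta(t)=\int_0^{t-}e^{-(t-s)}dM_i(s)$. By the product rule,
$$
d(\xi_B\zeta)=-(2I-\Theta_{BB})\xi_B\zeta\,dt+\zeta\,dM_B+\xi_B\,dM_i+e_i\,dN_i .
$$
Hence $\int_0^T\xi_B\zeta\,dt=T\bar\lambda_i(2I-\Theta_{BB})^{-1}e_i+O_P(\sqrt T)$. We conclude that
$$
(d_i)_j=r\gamma_{ij}+o_P(r),\qquad j\in B. \tag{11}
$$

*Step 3: reduction to least squares.* Write $G\widehat\Sigma=\widehat\tau I-P$, where $P=(\widehat\tau I-\widehat\Sigma)_+$. By Step 1, $\|P\|=o_P(1)$.

Let $\Pi$ be the spectral projection of $\widehat\Sigma$ onto $[0,\widehat\tau]$. Let $v$ be a unit eigenvector of $\Sigma_{BB}$, padded with zeros, with eigenvalue $\varsigma\ge\sigma^2+1/K$. Then
$$(\varsigma-\widehat\tau)\|\Pi v\|_2\le\|(\widehat\Sigma-\varsigma I)v\|_2=\|Rv\|_2=O_P(\sqrt r).$$
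Since $P=P\Pi$, it follows that $\|Pe_j\|_2=o_P(\sqrt r)$ for $j\in B$.

Equation (6) reads
$$(\widehat\tau I-P)(h_i-d_i)=-\tfrac\lambda2\phi_i.$$
Multiply by $h_i^\top$ and use $h_i^\top\phi_i\ge-|B|^{1/2}\|h_i\|_2$. With probability tending to one, this gives $\|h_i\|_2\le C(\|d_i\|_2+\lambda)$ for all $\lambda$. Also $\|d_i\|_2=O_P(\sqrt r)$. Coordinate $j$ of the same equation now gives, uniformly in $\lambda$,
$$
\widehat\beta_{ij}+\frac{\lambda}{2\widehat\tau}\phi_{ij}=\beta_{ij}+(d_i)_j+o_P(1)(r+\lambda).
$$
Replacing $2\widehat\tau$ by $\mu_0$ costs $o_P(1)\lambda$. Since $\phi_{ij}\in\partial|\widehat\beta_{ij}|$, the claim follows from (11). ∎

### Proof of Theorem 3

The constants $A_1,A_2,A_3$ are chosen large, in that order, and the constant in $s^*\ell^5\le cT$ is then chosen small. In particular, $T$ is large and $nL\ge T/12$.

*Step 1: independent windows.* The *age* of an event is the time since the immigrant of its cluster. By Assumption 2, there is $\alpha_0=\alpha_0(\rho,K)>0$ with $\rho\int e^{\alpha_0t}\kappa_j(t)\,dt\le\rho'$ for all $j$. Weight each event by $e^{\alpha_0\cdot\text{age}}$. By induction, the weighted mean rate of generation-$l$ events of any one type is at most $K(\rho')^l$. So events of one type with age at least $L$ have mean rate at most $Ce^{-\alpha_0L}$.

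For each of the $2n$ segments, build a stationary copy of the network. Keep the clusters whose immigrants lie in that segment, and draw all other clusters afresh. These copies are independent. A copy can differ from the original in the last $2L$ time units of its segment only through events of age at least $L$. The estimator uses only observed events in these periods. So, except with probability $CpTe^{-\alpha_0L}\le1/(pT)$, we may compute each window from its own copy. The pairs of windows are then independent and identically distributed.

Let $\mathcal E_k$ be the event that, in both windows of pair $k$ and for all $j\le p$, the following are at most $C\ell$: the count of $N_j$, and the suprema and integrals of $x_j$ and $\lambda_j$. By Lemma 1, we can choose $C$ so that $\mathbb P(\mathcal E_k^c)\le(pT)^{-20}$.

From now on, $S_k$ and $m_{ik}$ are multiplied by $\mathbf 1_{\mathcal E_k}$. This changes the estimator with probability at most $1/(pT)$. Now $(S_k)_{jj}\le C\ell^2$ surely. For large $A_2$ we get $\eta\operatorname{tr}S_k\le1/2$, so Lemma 3 applies. Write $\mathbb E_{k-1}$ for expectation given the copies used by the first $k-1$ pairs.

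*Step 2: a small-ball bound.* For $j\le p$, the type-$j$ immigrants without children form a Poisson process of rate
$$\nu_j=\mu_j\exp\Big(-\sum_i\beta_{ij}\Big)\in[K^{-1}e^{-K},K].$$
By Poisson marking, these processes are independent of each other and of all remaining events.

Fix a unit vector $w$, and write $w^\top u_k=U+U'$, where $U$ is the contribution of these immigrants. The process $U$ is symmetric and independent of $U'$. Campbell's formula gives
$$
\mathbb EU(t)^2=2\sum_jw_j^2\nu_j\int_0^L\kappa_j^2\ge c,\qquad
\mathbb EU(t)^4=3\{\mathbb EU(t)^2\}^2+2\sum_jw_j^4\nu_j\int_0^L\kappa_j^4\le C .
$$
The lower bound holds because each $\kappa_j$ has mass at least $1/2$ on $[0,K\log(2K^2)]$.

The Paley–Zygmund inequality gives $\mathbb P(\int_0^LU^2\ge cL)\ge c$. In $L^2[0,L]$, at least one of $U'+U$ and $U'-U$ has norm at least that of $U$, and the two have the same law. Allowing for $\mathcal E_k^c$, we obtain
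$$
\mathbb P\big(w^\top S_kw\ge cL\|w\|_2^2\big)\ge c\qquad\text{for every }w. \tag{12}
$$
The same decomposition shows that $\Sigma_L:=\operatorname{Cov}(x^L(t))\succeq cI$ and $\Sigma\succeq cI$.

*Step 3: restricted eigenvalues.* We use the martingale small-ball method (Simchowitz et al., 2018), followed by Maurey's sampling argument as in Oliveira (2016).

Fix a unit vector $h$, and use the notation of Lemma 3. The vector $w_{k-1}$ is independent of $S_k$. By (12) and Azuma's inequality, with probability at least $1-e^{-cn}$, at least $cn$ indices satisfy $a_k\ge cL\|w_{k-1}\|_2^2$. There are two cases.

- If $\|w_n\|_2^2\ge1/2$, then all $\|w_k\|_2^2\ge1/2$ by Lemma 3(i), so $Q(h)\ge c$.
- If $\|w_n\|_2^2<1/2$, then Lemma 3(i) gives $Q(h)\ge\tau/4\ge1/4$.

So $\mathbb P(Q(h)\ge c)\ge1-e^{-cn}$.

The function $\sqrt Q$ is a seminorm, and $Q(e_j)\le C\ell$ by Lemma 3(ii). Hence $\sqrt{Q(h)}\le\sqrt{C\ell}\,\|h\|_1$. Let $k_0=\lfloor c_1n/\ell\rfloor$ with $c_1$ small. On each support of size $\min(k_0,p)$, take a net of the unit sphere with mesh $c(\ell k_0)^{-1/2}$. These nets have at most $e^{Ck_0\ell}$ points in total. A union bound shows that, with probability at least $1-e^{-cn}$, $Q(h)\ge c\|h\|_2^2$ for all $k_0$-sparse $h$.

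For arbitrary $h\neq 0$, let $h^*$ be the average of $k_0$ independent vectors, each equal to $\|h\|_1\operatorname{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Then $h^*$ is $k_0$-sparse and has mean $h$. Averaging over $h^*$ alone,
$$c\|h\|_2^2\le\mathbb E^*Q(h^*)\le Q(h)+C\ell\|h\|_1^2/k_0.$$
Since $\ell/k_0\le C\ell^3/T$, for large $A_3$ we get
$$
Q(h)\ge c\|h\|_2^2-\lambda_0^2\|h\|_1^2\qquad\text{for all }h\in\mathbb R^p. \tag{13}
$$

*Step 4: a feasible point.* Let $\vartheta_i=\Sigma_L^{-1}\operatorname{Cov}(x^L(t),\lambda_i(t))$ and $b_i'=\vartheta_i-\beta_i$. Then
$$
\Sigma_L(b_i'-b_i)=\operatorname{Cov}\big(x^L,\ \lambda_i-(\beta_i+b_i)^\top x^L\big).
$$
The right side vanishes if $x^L$ is replaced by $x$. Lemma 1 gives $\|x_j(t)-x_j^L(t)\|_{L^2}\le Ce^{-L/K}$. With Assumption 4, it follows that
$$\|b_i'-b_i\|_2\le C\sqrt p\,e^{-L/K}\le(pT)^{-2}.$$
In particular, $\|\vartheta_i\|_1\le C$.

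Fix $i,j\le p$, and use Lemma 3 with $h=e_j$. Then
$$
(\widetilde m_i-\widetilde\Sigma\vartheta_i)_j=\frac1{nL}\sum_kw_{k-1}^\top\psi_k,\qquad \psi_k=m_{ik}-S_k\vartheta_i .
$$
Shift the two copies of pair $k$ to a common time origin, and mark them with primes. Then
$$
\psi_k=\mathbf 1_{\mathcal E_k}\int_0^Lu_k\,(dM_i'-dM_i''+\varrho\,dt),\qquad \varrho=\lambda_i'-\lambda_i''-u_k^\top\vartheta_i .
$$
Here $u_k$ is predictable in the joint filtration of the two copies. We bound the means, the increments and the variances of $w_{k-1}^\top\psi_k$ in turn.

Without the indicator, $\psi_k$ has mean $2L\{\operatorname{Cov}(x^L,\lambda_i)-\Sigma_L\vartheta_i\}=0$, and its coordinates have $L^2$ norm at most $C\ell$. So $\|\mathbb E\psi_k\|_2\le C\ell\sqrt p\,(pT)^{-10}\le1/T$. Since $\|w_{k-1}\|_2\le1$, the conditional means sum to at most one in absolute value.

The definition of $\mathcal E_k$ gives $\|\psi_k\|_\infty\le C\ell^2$. By Lemma 3(ii),
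$$\|w_{k-1}\|_1\le1+\sqrt p\,\|e_j-w_{k-1}\|_2\le 1+(Cp\eta n\ell^2)^{1/2}\le C\sqrt n.$$
So the increments are at most $C\ell^2\sqrt n$.

On $\mathcal E_k$, we have $\lambda_i'+\lambda_i''\le C\ell$ and $\int_0^L\varrho^2\le C\ell^2$. Apply the martingale isometry to the $dM$ terms, after dropping the indicator, and the Cauchy–Schwarz inequality to the $\varrho$ term. This gives
$$
\mathbb E_{k-1}(w_{k-1}^\top\psi_k)^2\le C\ell^2\,\mathbb E_{k-1}a_k+1 .
$$
The last term covers $2\,\mathbb E\{\mathbf 1_{\mathcal E_k^c}\int_0^L\|u_k\|_2^2(\lambda_i'+\lambda_i'')\,dt\}\le CpL(pT)^{-10}$.

Lemma 3(ii) gives $\sum_ka_k\le v:=Cn\ell^2$ surely. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process
$$\exp\Big\{\sum_{l\le k}\big(\tfrac12\mathbb E_{l-1}a_l-a_l\big)/v\Big\}$$
is a supermartingale. So $\sum_k\mathbb E_{k-1}a_k\le Cn\ell^3$, except with probability $(pT)^{-4}$. On that event the predictable variation is at most $Cn\ell^5$.

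Freedman's inequality now gives $|\sum_kw_{k-1}^\top\psi_k|\le C\ell^3\sqrt n$, except with probability $C(pT)^{-4}$. Divide by $nL$ and take a union bound over $i$ and $j$. For large $A_3$, with probability at least $1-C/(pT)$, the pair $(\beta_i,b_i')$ is feasible in (3) for every $i$.

*Step 5: conclusion.* Work on the events of Steps 3 and 4. Let $S$ be the support of $\beta_i$, and put
$$h=\widetilde\beta_i-\beta_i,\qquad d=\widetilde b_i-b_i',\qquad \Gamma=\lambda_0\|h_S\|_1,\qquad \Delta=\tau\|b_i'\|_2^2.$$
Then $\Gamma\le\lambda_0\sqrt{s^*}\|h\|_2$ and $\Delta\le2\tau\|b_i\|_2^2+\lambda_0^2\le3$.

Optimality in (3) gives $\lambda_0\|h_{S^c}\|_1+\tau\|\widetilde b_i\|_2^2\le\Gamma+\Delta$. Hence
$$
\lambda_0\|h\|_1\le2\Gamma+\Delta,\qquad \tau\|d\|_2^2\le2\Gamma+4\Delta. \tag{14}
$$
Feasibility of both pairs gives $\|\widetilde\Sigma(h+d)\|_\infty\le2\lambda_0$. So Lemma 3(iii) yields
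$$Q(h)\le4\lambda_0\|h\|_1+\tau\|d\|_2^2\le10\Gamma+8\Delta.$$
Combining this with (13) and (14),
$$
c\|h\|_2^2\le10\lambda_0\sqrt{s^*}\,\|h\|_2+8s^*\lambda_0^2\|h\|_2^2+14\Delta .
$$
Since $s^*\lambda_0^2$ is small, $\|h\|_2^2\le C(s^*\lambda_0^2+\Delta)$. The $\ell_1$ bound follows from (14). ∎

### Proof of Corollary 1

The hypothesis gives $\|b_i\|_1\le\sqrt p\,\|b_i\|_2\le K$ and $\tau\|b_i\|_2^2\le C\ell^2/T$. So Theorem 3 applies and gives both bounds. Every entry is then estimated to within $t_*$, which proves the statement on thresholding. ∎

### Proof of Corollary 2

At $\omega=0$, all four mean rates equal one, and (4) gives
$$
\Sigma_{BB}=\frac1{16}\begin{pmatrix}8&2&2&0\\2&9&1&0\\2&1&9&0\\0&0&0&8\end{pmatrix},\qquad \Sigma_{BB}^{-1}e_2=\frac19(-4,17,-1,0)^\top .
$$
By Gershgorin's theorem, the eigenvalues are at least $1/4$, while $\mu_0/2=1/8$. So Theorem 2 applies for small $\omega$. Node 2 has no children, so $(2I-\Theta_{BB})^{-1}e_2=e_2/2$. By continuity, $\gamma_{23}\to1/18$ and $\gamma_{24}\to0$.

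Let $r=p/T$. Uniformly over $\lambda/\mu_0\ge r/36$, the quantity thresholded in $\widehat\beta_{24}$ is $o_P(1)\lambda$, so $\widehat\beta_{24}=0$. Uniformly over $\lambda/\mu_0<r/36$, we have $\widehat\beta_{23}\ge r/36-o_P(r)$ and $|\widehat\beta_{24}|=o_P(r)$. ∎

### Proof of Proposition 1

Assumptions 1–3 hold with $\rho=3/4$. Apply Lemma 2 to all $p+1$ nodes. Let $\delta=(\delta_1,\dots,\delta_p)^\top$, and let $D$ contain the observed mean rates. Then (4) gives
$$\operatorname{Cov}(x,z)=\delta/3,\qquad \Sigma=D+\tfrac23\delta\delta^\top,\qquad b_i=\frac{\delta_iD^{-1}\delta}{3+2\delta^\top D^{-1}\delta}.$$
Each entry of $b_i$ is $O(1/p)$.

The error $h$ of the naïve lasso for node $i$ satisfies
$$\widehat\Sigma h=\frac{\delta_i}{T}\int_0^Tyz\,dt+W_i-\frac\lambda2\phi_i.$$
If $\widehat\beta_{ii}\le0$, then $\|h\|_1\ge1/2$. Otherwise $\phi_{ii}=1$. Choose $j$ with $\delta_j=1/4$, and subtract row $i$ from row $j$. Uniformly in $\lambda$,
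$$
(\widehat\Sigma h)_j-(\widehat\Sigma h)_i\ge\frac{\delta_i(\delta_j-\delta_i)}3-o_P(1)=\frac1{192}-o_P(1).
$$
By Lemma 2 and $p\le T^C$, all entries of $\widehat\Sigma$ are bounded by a constant with probability tending to one. Hence $\|h\|_1\ge c$. ∎
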